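\documentclass[authoryear,preprint,3p,times,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{exam}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{Polynomial-time algorithm for chance-constrained cutting stock with a fixed number of types and independent normal weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cutting-stock problem in which item weights are independent normal random variables and each knapsack must respect each of its capacities with a prescribed probability of at least $1/2$. For fixed numbers of item types, knapsack types and resources, we solve this problem exactly in polynomial time. The demands and the rational coefficients of the deterministic equivalent are encoded in binary, and no constraint is relaxed. This extends the theorem of Goemans and Rothvoss for deterministic weights, whose proof needs a convex set of patterns. Our main tool is a Carath\'eodory-type bound for integer points under reverse convex quadratic constraints that does not depend on the size of the coefficients. We also prove two limitations, both for identical knapsacks with one resource. The problem is W[1]-hard when parameterized by the number of item types. If the weights may share one common normal factor, it is NP-hard for a fixed number of item types.
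\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

The knapsack problem asks for a most profitable set of items that fits into one knapsack. Much of its importance comes from problems with many knapsacks. In the cutting-stock problem of \cite{gg}, items of $d$ types are demanded in given quantities and must be packed into as few knapsacks as possible. A solution lists \emph{patterns}, that is, ways to fill one knapsack, and the number of times each is used. Since the demands are written in binary, the numbers of items, knapsacks and possible patterns can all be exponential in the input length.

When the weights are uncertain, one may require that each knapsack respect its capacity $b$ with probability at least $\rho\in[1/2,1)$. Suppose that every item of type $j$ has a weight distributed as $\mathcal N(a_j,\sigma_j^2)$, independently of all other items. Let $v_j=\Phi^{-1}(\rho)^2\sigma_j^2$, where $\Phi$ is the standard normal distribution function. A knapsack holding $x_j$ items of each type $j$ is then feasible if and only if
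\begin{equation}\label{eq:cc}
a\cdot x+\sqrt{v\cdot x}\le b .
\end{equation}
\cite{kl} studied \eqref{eq:cc} over the unit cube as a non-convex relaxation of the chance-constrained binary knapsack problem. They showed that it is at least as strong as the convex relaxations they considered and can nevertheless be solved in polynomial time. One of their motivations was the role of knapsack problems as sub-problems of cutting-stock and generalized assignment problems. Once items have several independent copies, \eqref{eq:cc} is the exact description of the patterns, so its non-convexity has to be faced directly.

We consider these larger problems themselves. There are $d$ item types, $T$ knapsack types and $R$ resources, with a separate chance constraint for each knapsack and resource. Between $D'_j$ and $D_j$ items of type $j$ must be packed, and $n_t$ knapsacks of type $t$ are available. The patterns of knapsack type $t$ form the set
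\begin{equation}\label{eq:patterns}
K_t=\left\{x\in\Z^d:\ 0\le x\le D,\quad a_{ti}\cdot x+\sqrt{v_{ti}\cdot x}\le b_{ti}\ \ (i=1,\dots,R)\right\}.
\end{equation}
The \emph{chance-constrained cutting-stock problem} (CCS) is
\begin{align*}
\text{CCS:}\quad\max\quad&\sum_{t=1}^T\sum_{x\in K_t}(c_{t0}+c_t\cdot x)\lambda_{tx}\\
\text{s.t.}\quad&D'\le\sum_{t=1}^T\sum_{x\in K_t}\lambda_{tx}\,x\le D,\\
&\sum_{x\in K_t}\lambda_{tx}\le n_t\quad(t=1,\dots,T),\qquad \lambda_{tx}\in\Z_+ .
\end{align*}
It contains the chance-constrained multiple knapsack and generalized assignment problems. We call the case $T=R=1$, $D'=D$, with the number of knapsacks to be minimized, \emph{chance-constrained bin packing}. Throughout, the input consists of the coefficients displayed above. They are rational, $a_{ti}$, $v_{ti}$ and $b_{ti}$ are nonnegative, and $L$ denotes their total binary encoding length. In particular, the normal quantile is absorbed in $v_{ti}$. The variant in which only the means and variances of uncorrelated weights are known has the same form \citep[see][]{kl}.

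Algorithms with guarantees for such problems have mostly been approximate. \cite{krt} gave approximation algorithms for stochastic bin packing, and \cite{gr10} gave a PTAS for one knapsack with normal weights. \cite{cohen} studied bin packing under \eqref{eq:cc} as a model of cloud services. They observed that jobs often fall into a few classes, and suggested rounding the linear relaxation of the resulting cutting-stock problem. \cite{yan} also exploited identically distributed items in this application. We are not aware of an earlier exact algorithm that is polynomial in $L$ for any $d\ge2$.

For deterministic weights, polynomiality for fixed $d\ge 3$ was a long-standing question, settled by \cite{gr20} with an algorithm of running time $L^{2^{O(d)}}$. Their theorem applies whenever the patterns are the integer points of a polytope. It was refined by \cite{jk}, and fixed-parameter algorithms have recently become available \citep[see][]{jos}. This line of work uses an argument of \cite{es}: two patterns of equal parity can be replaced by two copies of their midpoint, so $2^d$ distinct patterns suffice. The argument fails under chance constraints.

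\begin{exam}
Let $a=(1,0)$, $v=(0,2)$ and $b=2$. Both $(2,0)$ and $(0,2)$ satisfy \eqref{eq:cc}. Their midpoint does not, because $1+\sqrt2>2$.
\end{exam}

Constraint \eqref{eq:cc} is \emph{reverse convex}, meaning that the points violating it form a convex set. \cite{hg} gave fixed-dimension algorithms for structured classes of reverse convex integer programs, and \cite{ah} studied non-convex quadratic objectives. These results concern finding one integer point. The CCS asks for exponentially many points with a prescribed sum, and it is not evident that a bounded number of distinct ones suffices.

In this paper, we replace the midpoint argument by an exchange that pushes patterns apart. The contributions are the following.
\begin{itemize}
\item For a bounded set of integer points defined by reverse convex quadratic constraints, every sum of $k$ points is also a sum of $k$ points of which few are distinct. The bound depends only on the number of constraints and of squared linear forms in them (Theorem~\ref{thm:structure}).
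\item For fixed $d$, $T$ and $R$, the CCS can be solved exactly in polynomial time. For chance-constrained bin packing the time is $L^{2^{O(d\log d)}}$ (Theorem~\ref{thm:main}).
\item Chance-constrained bin packing is W[1]-hard with parameter $d$. Thus, in contrast to the deterministic case, the exponent of $L$ must grow with $d$ unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{thm:w1}). With one common factor in the weights, the problem is NP-hard for a fixed $d$ (Theorem~\ref{thm:np}).
\end{itemize}

Section~\ref{sec:structure} proves the bound on the number of patterns, and Section~\ref{sec:algorithm} derives the algorithm from it. Section~\ref{sec:hard} contains the hardness results, and Section~\ref{sec:con} closes with open questions.

\section{Structure of optimal solutions for the CCS}\label{sec:structure}

It is convenient to work with a larger class of sets. A \emph{quadratic system} with $m$ constraints and $r$ forms is a description
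\begin{equation}\label{eq:system}
K=\{x\in\Z^n:q_i(x)\ge0,\ i=1,\dots,m\},\qquad q_i(x)=\ell_i(x)+\sum_{k=1}^r w_{ik}\,\alpha_k(x)^2,
\end{equation}
together with an integer $U\ge1$ such that $K\subseteq[0,U]^n$. Here the $\ell_i$ are affine, the \emph{forms} $\alpha_k$ are linear, all coefficients are integers, and $w_{ik}\ge0$. We always take
\[
\alpha_1(x)=\sum_{j=1}^n(U+1)^{j-1}x_j ,
\]
adding this form with weights $w_{i1}=0$ if necessary. It is injective on the integer points of $[0,U]^n$.

Every rational convex quadratic function, and in particular every rational affine function, can be scaled to the shape of $q_i$. For $x\ge0$, constraint \eqref{eq:cc} is equivalent to
\[
b-a\cdot x\ge0,\qquad (b-a\cdot x)^2-v\cdot x\ge0 .
\]
Hence each set \eqref{eq:patterns} is given by a quadratic system with
\begin{equation}\label{eq:mr}
m=2d+2R,\qquad r=R+1 .
\end{equation}

\subsection{Merging patterns}

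Let $y\in K$ and let $S\subseteq K$ be nonempty. Define
\[
x^+=y+\sum_{x\in S}(x-y),\qquad E_k(S)=\Big(\sum_{x\in S}\alpha_k(x-y)\Big)^2-\sum_{x\in S}\alpha_k(x-y)^2 .
\]
To \emph{merge} $S$ at $y$ is to replace the points of $S$ by $x^+$ and $|S|-1$ copies of $y$. This preserves both the number of points and their sum. Expanding the squares gives
\begin{equation}\label{eq:pot}
\alpha_k(x^+)^2+(|S|-1)\,\alpha_k(y)^2-\sum_{x\in S}\alpha_k(x)^2=E_k(S),
\end{equation}
and consequently
\begin{equation}\label{eq:merge}
q_i(x^+)=\Big[\sum_{x\in S}q_i(x)-(|S|-1)\,q_i(y)\Big]+\sum_{k=1}^r w_{ik}E_k(S).
\end{equation}
We show that every large subset of $K$ contains $y$ and $S$ for which all terms in \eqref{eq:merge} are nonnegative. Set
\begin{equation}\label{eq:N}
C=4^r(m+r),\qquad N=C^{(3m+2)2^{r-1}} .
\end{equation}
Subsets of $K$ are ordered by increasing $\alpha_1$. A point of $A\subseteq K$ is \emph{inner} if it is neither among the first $r$ nor among the last $C$ points of $A$. The first proposition deals with the bracket in \eqref{eq:merge}.

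\begin{prop}\label{prop:slack}
Every subset of $K$ with at least $C^{3m+2}$ points has a subset $A$, an inner point $y$ of $A$, and a set $B$ of at most $m$ inner points of $A$ with the following property. If $B\subseteq S\subseteq A$ and $|S|\le C$, then
\begin{equation}\label{eq:slack}
\sum_{x\in S}q_i(x)\ge(|S|-1)\,q_i(y),\qquad i=1,\dots,m .
\end{equation}
\end{prop}
\begin{proof}
Call constraint $i$ \emph{flat} on $A$ if $q_i(x)\ge(1-1/C)\,q_i(x')$ for all $x,x'\in A$. Flatness is inherited by subsets. We start with $A$ equal to the given set and shrink it at most $m$ times, each time by a factor of at most $C^3$. Thus $|A|\ge C^2\ge4C$ throughout, and at least half of the points of $A$ are inner.

For each constraint $i$ that is not flat on $A$, let $q_i^\star$ be the maximum of $q_i$ over the inner points. We stop if some inner point $y$ satisfies $q_i(y)\le q_i^\star/C$ for all these $i$.

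Otherwise, there is a non-flat constraint $i$ whose value lies in $(q_i^\star/C,\,q_i^\star]$ for at least $|A|/(2m)$ inner points. Divide this interval into $C^2$ equal parts, and replace $A$ by the inner points whose values lie in the most populated part. Any two of them satisfy
\[
q_i(x)\ge q_i(x')-q_i^\star/C^2\ge(1-1/C)\,q_i(x').
\]
So one more constraint has become flat, and $A$ has shrunk by a factor of at most $2mC^2\le C^3$. We therefore stop after at most $m$ such steps.

Let $B$ consist of one inner maximizer of each non-flat constraint, and let $S$ be as in the statement. For a non-flat constraint, the left-hand side of \eqref{eq:slack} is at least $q_i^\star\ge Cq_i(y)$. For a flat one, it is at least $|S|(1-1/C)\,q_i(y)\ge(|S|-1)\,q_i(y)$.
\end{proof}

We use the remaining freedom in $S$ to control the terms $E_k(S)$.

\begin{prop}\label{prop:curv}
Suppose that every form $\alpha_k$ is monotone along $A\subseteq K$. Let $y$ be an inner point of $A$, and let $B$ be a set of at most $m$ inner points. Then there is a nonempty $S$ with $B\subseteq S\subseteq A$ and $|S|\le C$ such that $E_1(S)>0$ and $E_k(S)\ge0$ for all $k$.
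\end{prop}
\begin{proof}
Let $S_0$ consist of $B$ and the first $r$ points of $A$. For $j=0,\dots,r-1$, obtain $S_{j+1}$ from $S_j$ by deleting its first point and adding the earliest $3|S_j|+1$ unused points among the last $C$ points of $A$. Then $|S_j|=4^j|S_0|\le C$. Only the first $r$ points of $A$ are ever deleted. Hence enough points are available, and $B\subseteq S_j$ for all $j$.

Fix $k$. Changing the sign of $\alpha_k$ does not affect $E_k$, so assume that $\alpha_k$ is nondecreasing along $A$. Put $\delta(x)=\alpha_k(x-y)$ and
\[
P_j=\sum_{x\in S_j}\max\{\delta(x),0\},\qquad Q_j=\sum_{x\in S_j}\max\{-\delta(x),0\}.
\]
Let $P_j'$ and $Q_j'$ be these sums with one largest term omitted. Since $\sum_{x\in S_j}\delta(x)^2\le P_j(P_j-P_j')+Q_j(Q_j-Q_j')$, we have
\begin{equation}\label{eq:PQ}
E_k(S_j)\ge P_jP_j'+Q_jQ_j'-2P_jQ_j .
\end{equation}

Suppose that $E_k(S_j)\le0$, and let $l>j$. By \eqref{eq:PQ}, $Q_j(Q_j'-2P_j)\le0$. It follows that $Q_j'\le2P_j$, which is trivial if $Q_j=0$. The first point of $S_j$ gives a largest term of $Q_j$ and is absent from $S_l$. All points of $S_l\setminus S_j$ come after $y$. Hence $Q_l\le Q_j'$.

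Next, $S_l$ retains every point of $S_j$ with $\delta>0$. It also has at least $3|S_j|+1$ points that come after $y$ and after all of $S_j$, and each of these has $\delta\ge P_j/|S_j|$. A largest term of $P_l$ occurs among these points, so
\[
P_l'\ge4P_j\ge2Q_j'\ge2Q_l .
\]
Now \eqref{eq:PQ} gives $E_k(S_l)\ge P_l(P_l'-2Q_l)\ge0$. For $k=1$, the function $\delta$ is strictly increasing along $A$. Then $P_l'>4P_j$, and so $E_1(S_l)>0$.

Thus $E_1(S_j)\le0$ for at most one $j$, and for each $k\ge2$ we have $E_k(S_j)<0$ for at most one $j$. One of the $r+1$ sets $S_0,\dots,S_r$ avoids all $r$ exceptions.
\end{proof}

\subsection{Bound on the number of distinct patterns}

We call $x\in K$ \emph{rigid} if there is no $z\ne0$ with $x+z\in K$ and $x-z\in K$. Every vertex of the convex hull of $K$ is rigid, but other points can be rigid as well.

\begin{thm}\label{thm:structure}
Let $K$ be given by a quadratic system with $m$ constraints and $r$ forms, and let $N$ be as in \eqref{eq:N}. For every finite multiset of points of $K$, there is a multiset of points of $K$ with the same cardinality and the same sum such that
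\begin{enumerate}
\item[(a)] it has fewer than $N$ distinct points, and
\item[(b)] every point occurring more than once is rigid.
\end{enumerate}
\end{thm}
\begin{proof}
Among the finitely many multisets with the given cardinality and sum, choose one that maximizes the potential $\sum_x\alpha_1(x)^2$, counted with multiplicity.

Suppose that $x$ occurs at least twice and $x\pm z\in K$ with $z\neq0$. Replacing two copies of $x$ by $x+z$ and $x-z$ raises the potential by $2\alpha_1(z)^2$. This is positive because $\alpha_1$ is injective on $K$. Hence (b) holds.

Suppose that there are at least $N$ distinct points. Every sequence of $s^2$ real numbers has a monotone subsequence of length $s$ \citep{erdos}. Applying this to $\alpha_2,\dots,\alpha_r$ in turn leaves $C^{3m+2}$ points along which all forms are monotone. Choose $A$, $y$ and $B$ among them by Proposition~\ref{prop:slack}, and then choose $S$ by Proposition~\ref{prop:curv}. The point $x^+$ is integral, and \eqref{eq:merge} shows that $x^+\in K$. By \eqref{eq:pot}, merging $S$ at $y$ raises the potential by $E_1(S)>0$. This contradiction proves (a).
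\end{proof}

The constraints and the objective of the CCS depend only on the number and the sum of the patterns of each knapsack type. Theorem~\ref{thm:structure} therefore shows that a feasible instance has an optimal solution with fewer than $N$ distinct patterns per knapsack type, however large the data are.

\section{Polynomial-time algorithm for the CCS}\label{sec:algorithm}

A bound on the number of patterns is not yet an algorithm, because unknown patterns are multiplied by unknown multiplicities. By Theorem~\ref{thm:structure}(b), these products disappear if all rigid points can be listed in advance.

\subsection{Listing the rigid points}

We group the points of $K$ by the approximate values of their slacks, as \cite{hl}, \cite{chkm} and \cite{gr20} do for polytopes. Here the groups are not convex, so we linearize them and repeatedly tighten the bounds on the forms. We use the fact that an integer linear program with $n$ variables and encoding length $L$ can be solved in time $n^{O(n)}L^{O(1)}$ \citep{lenstra,kannan}.

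Consider a quadratic system of encoding length $L$, and let $\eta=1/(48r^4)$. Starting at $u=0$, partition the nonnegative integers into consecutive classes $\{u,\dots,\lfloor(1+\eta)u\rfloor\}$. The \emph{profile} of $x\in K$ is the vector $u=(u_1,\dots,u_m)$ in which $u_i$ is the smallest member of the class of $q_i(x)$. Thus $u_i\le q_i(x)\le(1+\eta)u_i$. Since $q_i\le2^{O(L)}$ on $[0,U]^n$, only the first $O(L/\eta)$ classes matter. There are therefore $L^{O(m)}$ candidate profiles.

Let $J=(J_1,\dots,J_r)$ consist of intervals $J_k=[l_k,l_k+h_k]$ with integer endpoints. Define
\[
q_i^J(x)=q_i(x)-\sum_{k=1}^r w_{ik}(\alpha_k(x)-l_k)^2,\qquad \omega_i=\sum_{k=1}^r w_{ik}h_k^2 .
\]
Each $q_i^J$ is affine. Hence
\[
\calR(u,J)=\left\{x\in\Z^n\cap[0,U]^n:\ \alpha_k(x)\in J_k\ \ \forall k,\quad u_i-\omega_i\le q_i^J(x)\le(1+\eta)u_i\ \ \forall i\right\}
\]
is the set of integer points of a polytope. It contains every $x\in K$ that has profile $u$ and satisfies $\alpha_k(x)\in J_k$ for all $k$. We call a nonempty $\calR(u,J)$ \emph{stable} if, for every $k$, the maximum and the minimum of $\alpha_k$ over it differ by at least $h_k/2$.

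\begin{prop}\label{prop:stable}
If $\calR(u,J)$ is stable and contains a rigid point $x$ of profile $u$, then $\calR(u,J)=\{x\}$.
\end{prop}
\begin{proof}
Suppose that $\calR(u,J)$ has a second point. Then $h_1>0$ by the injectivity of $\alpha_1$. For each $k$, let $z^k$ be a difference of two points of $\calR(u,J)$ with $\alpha_k(z^k)\ge h_k/2$.

Let $z=\sum_k\mu_kz^k$, where $\mu$ is uniformly random in $\{0,\dots,r\}^r$. If $h_k>0$ and the other coefficients are fixed, at most one value of $\mu_k$ gives $|\alpha_k(z)|<h_k/4$. The probability that this happens for some $k$ is thus at most $r/(r+1)$. We may therefore fix $\mu$ so that
\begin{equation}\label{eq:wide}
|\alpha_k(z)|\ge h_k/4,\qquad k=1,\dots,r .
\end{equation}
In particular, $z\ne0$.

If $z'$ is a difference of two points of $\calR(u,J)$, then
\[
|\nabla q_i(x)\cdot z'|\le|\nabla q_i^J\cdot z'|+2\sum_k w_{ik}\,|\alpha_k(x)-l_k|\,|\alpha_k(z')|\le(\eta u_i+\omega_i)+2\omega_i .
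\]
Since $\sum_k\mu_k\le r^2$, we get $|\nabla q_i(x)\cdot z|\le r^2(\eta u_i+3\omega_i)$. Let $\Lambda=48r^2$. By \eqref{eq:wide},
\begin{align*}
q_i(x\pm\Lambda z)&=q_i(x)\pm\Lambda\nabla q_i(x)\cdot z+\Lambda^2\sum_k w_{ik}\alpha_k(z)^2\\
&\ge u_i-\Lambda r^2(\eta u_i+3\omega_i)+\Lambda^2\omega_i/16=0 .
\end{align*}
So both points $x\pm\Lambda z$ lie in $K$, which contradicts the rigidity of $x$.
\end{proof}

\begin{algorithm}[ht]
\caption{Listing the rigid points}\label{alg:rigid}
\small
\begin{algorithmic}[1]
\State $X\gets\emptyset$
\For{each candidate profile $u$}
\State $J_k\gets$ the range of $\alpha_k$ on $[0,U]^n$, for all $k$
\While{$\calR(u,J)$ is nonempty and not stable}
\State choose $k$ that violates stability, and set $J_k\gets[\min\alpha_k,\max\alpha_k]$, both taken over $\calR(u,J)$
\EndWhile
\State if $\calR(u,J)\ne\emptyset$, take one of its points and add it to $X$ if it lies in $K$
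\EndFor
\State \Return $X$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:list}
Algorithm~\ref{alg:rigid} runs in time $L^{O(m+n)}$ and returns a set $X\subseteq K$ of size $L^{O(m)}$ that contains all rigid points. Within the same time, one can maximize a linear function over $K$ or conclude that $K=\emptyset$.
\end{prop}
\begin{proof}
Each pass of the while loop solves $O(r)$ integer linear programs in $n$ variables. It reduces one of the integers $h_k\le2^{O(L)}$ to less than half its value, so there are $O(rL)$ passes per profile. As $n,r\le L$, the bounds on time and size follow.

By induction over the passes, every point of $K$ with profile $u$ stays in $\calR(u,J)$. If such a point is rigid, Proposition~\ref{prop:stable} shows that it is the only point left when the loop ends. It is then added to $X$.

Finally, if $K\neq\emptyset$, a linear function attains its maximum at a vertex of the convex hull of $K$. That vertex is rigid and so belongs to $X$.
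\end{proof}

\subsection{Reduction to a bounded number of variables}

Like \cite{gr20}, we now guess the repeated patterns and treat the others as variables. For each $t$, let $Y_t\subseteq K_t$ be a set of patterns and let $s_t\ge0$ be an integer. The restricted problem $\mathrm{RP}(Y,s)$ is
\begin{align*}
\max\quad&\sum_{t=1}^T\Big(\sum_{x\in Y_t}(c_{t0}+c_t\cdot x)\lambda_{tx}+\sum_{j=1}^{s_t}(c_{t0}+c_t\cdot x^{tj})\Big)\\
\text{s.t.}\quad&D'\le\sum_{t=1}^T\Big(\sum_{x\in Y_t}\lambda_{tx}\,x+\sum_{j=1}^{s_t}x^{tj}\Big)\le D,\\
&s_t+\sum_{x\in Y_t}\lambda_{tx}\le n_t\quad(t=1,\dots,T),\qquad\lambda_{tx}\in\Z_+,\quad x^{tj}\in K_t .
\end{align*}
Its variables are the multiplicities $\lambda_{tx}$ and the vectors $x^{tj}$. Its feasible set is again given by a quadratic system, and its objective is affine.

\begin{algorithm}[ht]
\caption{Solving the CCS}\label{alg:ccs}
\small
\begin{algorithmic}[1]
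\State $X_t\gets$ the output of Algorithm~\ref{alg:rigid} for $K_t$, for all $t$
\For{each choice of $Y_t\subseteq X_t$ and $s_t\ge0$ with $|Y_t|+s_t<N$ for all $t$}
\State solve $\mathrm{RP}(Y,s)$ by Proposition~\ref{prop:list}
\EndFor
\State \Return the best solution found, or report infeasibility if there is none
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
For fixed $d$, $T$ and $R$, the CCS can be solved exactly in polynomial time. For each fixed $R$ and all $d\ge2$, the running time is $L^{T\cdot2^{O(d\log d)}}$.

More generally, if the sets $K_t\subseteq\Z^d$ are given by arbitrary quadratic systems with at most $m$ constraints and $r$ forms, the problem can be solved in time $(NL)^{O(TN(m+d))}$, where $N$ is defined in \eqref{eq:N}.
\end{thm}
\begin{proof}
Every solution of a restricted problem is a solution of the CCS with the same value. Conversely, take an optimal solution of the CCS, and apply Theorem~\ref{thm:structure} to the patterns of each knapsack type. The result is still optimal. Let $Y_t$ be the set of patterns of type $t$ that it uses more than once, and let $s_t$ be the number that it uses exactly once. Then $Y_t\subseteq X_t$ and $|Y_t|+s_t<N$, and the solution is feasible for $\mathrm{RP}(Y,s)$. So Algorithm~\ref{alg:ccs} is correct.

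Since $|X_t|=L^{O(m)}$, there are $L^{O(TNm)}$ choices of $(Y,s)$. Each restricted problem has $O(TNd)$ variables, $O(TNm+d)$ constraints and encoding length $(NL)^{O(1)}$. Proposition~\ref{prop:list} solves it in time $(NL)^{O(TN(m+d))}$, which proves the general bound.

For the sets \eqref{eq:patterns}, substitute \eqref{eq:mr} into \eqref{eq:N}. Then $N$ depends only on $d$ and $R$, and $N=2^{O(d\log d)}$ for fixed $R$.
\end{proof}

\section{Hardness results for chance-constrained bin packing}\label{sec:hard}

This section concerns the question whether a demand vector $D$ fits into $k$ identical knapsacks with one resource. We also consider the \emph{one-factor model}. In it, every item of type $j$ has an additional weight $\varphi_jZ$, where $\varphi_j\ge0$ and $Z$ is one further independent standard normal variable shared by all items. With $f=\Phi^{-1}(\rho)\varphi$ given as a rational vector, the chance constraint becomes
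\begin{equation}\label{eq:factor}
a\cdot x+\sqrt{v\cdot x+(f\cdot x)^2}\le b .
\end{equation}
Independent weights are the case $f=0$.

We first show that linear side constraints on the patterns can be simulated by extra item types. This adapts an aggregation technique of Jansen, Pirotton and Tutas for deterministic bin packing \citep[see][]{jop}.

\begin{prop}\label{prop:embed}
Let an instance $(a,v,f,b,D,k)$ with $d$ item types and $k\ge1$ be given, together with $e$ rational inequalities $Gx\le h$. In polynomial time one can construct an instance with at most $d+e+1$ item types that has a positive answer if and only if $D$ is a sum of $k$ vectors in $\Z^d_+$ satisfying both \eqref{eq:factor} and $Gx\le h$. If $f=0$, the new instance has independent weights.
\end{prop}
\begin{proof}
Scale $G$ and $h$ to be integral. Choose an integer $F\ge1$ with $F\ge\one\cdot x+\one\cdot(h-Gx)$ for all $0\le x\le D$. Extend the patterns and the demand by
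\begin{align*}
\hat x&=\big(x,\ h-Gx,\ F-\one\cdot x-\one\cdot(h-Gx)\big),\\
\hat D&=\big(D,\ kh-GD,\ kF-\one\cdot D-\one\cdot(kh-GD)\big).
\end{align*}
If $\hat D$ has a negative entry, the required decomposition does not exist, and we output a fixed negative instance.

The vectors of the form $\hat x$ are the solutions of $e+1$ linear equations $\hat G\hat x=\hat h$, one of which is $\one\cdot\hat x=F$. Moreover, $\hat G\hat D=k\hat h$. By adding multiples of $\one\cdot\hat x=F$ to the other equations, we make $\hat G$ and $\hat h$ nonnegative. Let the integer $\beta$ exceed all entries of $\hat G\hat D$. Adding the equations with weights $1,\beta,\dots,\beta^e$ gives one equation $g\cdot\hat x=\gamma$. By the uniqueness of base-$\beta$ expansions, it is equivalent to the whole system on integer vectors between $0$ and $\hat D$.

The new instance has demand $\hat D$, means $(a,0)+(b+1)g$, vectors $(v,0)$ and $(f,0)$, capacity $b+(b+1)\gamma$, and $k$ knapsacks. Each of its patterns satisfies $g\cdot\hat x\le\gamma$, since otherwise the mean alone exceeds the capacity. As $g\cdot\hat D=k\gamma$, every knapsack of a packing satisfies $g\cdot\hat x=\gamma$. Under this equation the new chance constraint reduces to \eqref{eq:factor}, and $\hat x\ge0$ gives $Gx\le h$. Conversely, extending the $k$ vectors of a decomposition of $D$ gives a packing of $\hat D$.
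\end{proof}

We will use \emph{marker} types, which have demand one, with the side constraint that a knapsack holds at most one marker. An inequality can then be imposed only on the knapsack with a given marker, or only on the unmarked knapsacks. Since $0\le x\le D$, each such condition is one linear inequality with a large coefficient on the markers.

\subsection{Dependence on the number of item types}

The reduction makes many knapsacks enforce a convex inequality, while one chance constraint enforces its reverse. Equality then holds only at the solutions of a Pell equation. The use of recurrences to obtain many integer hull vertices from few inequalities goes back to \cite{rubin}.

\begin{thm}\label{thm:w1}
With independent normal weights and binary encoding, deciding whether the demand fits into $k$ identical knapsacks with one resource is W[1]-hard when parameterized by the number of item types.
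\end{thm}
\begin{proof}
Given a graph on $\{1,\dots,n\}$ and a parameter $p\ge1$, it is W[1]-hard to decide whether there are $p$ vertices whose closed neighborhoods partition the vertex set \citep{df}. Let $M=(p+1)^n$. Let $s_i<M$ be the sum of $(p+1)^{j-1}$ over all $j$ in the closed neighborhood of $i$, and let $\tau=\sum_{j=1}^n(p+1)^{j-1}$. Adding $p$ of the numbers $s_i$ causes no carries in base $p+1$. So the question is whether
\begin{equation}\label{eq:sum}
s_{i_1}+\dots+s_{i_p}=\tau\quad\text{for some }i_1,\dots,i_p\in\{1,\dots,n\}.
\end{equation}

\emph{Auxiliary numbers.} Let $\Delta=(4M)^2-1$. The least solution of $\xi^2-\Delta\zeta^2=1$ in positive integers is $(4M,1)$. Hence all such solutions are given by
\[
\xi_i+\zeta_i\sqrt\Delta=(4M+\sqrt\Delta)^i,\qquad i\ge1 .
\]
The ratios $\xi_i/\zeta_i$ decrease strictly to $\sqrt\Delta$, and $\xi_{i+1}\ge4M\xi_i$. Put
\[
W=\prod_{i=1}^n(\xi_i-1),\qquad k_i=\frac{W}{\xi_i-1}\quad(i=1,\dots,n).
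\]
These are integers of polynomial length, and $k_i\ge4Mk_{i+1}$.

We need a rational $\theta\in[0,1]$ such that
\begin{equation}\label{eq:theta}
M\theta k_i\in[s_i,s_i+\tfrac12]+M\Z,\qquad i=1,\dots,n .
\end{equation}
For one $i$, the solutions $\theta$ form intervals of length $1/(2Mk_i)$ repeated with period $1/k_i$. An interval for $i+1$ has length at least $2/k_i$, so it contains an interval for $i$. Start with an interval for $i=n$ inside $[0,1]$, pass to nested intervals for $n-1,\dots,1$, and let $\theta$ be the last left endpoint. This takes polynomial time.

\emph{The instance.} There are $W+p$ knapsacks of capacity $b=2pW$. The item types are listed below, where $j=1,\dots,p$. Each symbol also denotes the number of such items in a knapsack.
\[
\begin{array}{l|cccccc}
\text{type}&m_j&w_j&y_j&u_j&o&z\\\hline
\text{demand}&1&W&W&W&\tau&pW\\
\text{entry of }a&b-W&0&1&0&0&0\\
\text{entry of }v&W^2/\Delta&0&0&2W/\Delta&0&0
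\end{array}
\]
The types $m_j$ are markers, so exactly $W$ knapsacks are unmarked. An unmarked knapsack must satisfy $o=0$ and, for every $j$,
\begin{equation}\label{eq:unmarked}
w_j+y_j\le2W(1-u_j),\qquad \xi_n\,y_j\le\zeta_n(w_j+1).
\end{equation}
The knapsack with marker $m_j$ may otherwise hold only the types $y_j$, $u_j$, $o$ and $z$, which is one inequality. It must also satisfy
\begin{equation}\label{eq:marked}
o\le M-1,\qquad o+Mz\le M\theta u_j\le o+Mz+\tfrac12 .
\end{equation}
Its chance constraint reads
\begin{equation}\label{eq:master}
\sqrt{W(W+2u_j)}\le\sqrt\Delta\,(W-y_j).
\end{equation}
There are $O(p)$ types and side constraints. By Proposition~\ref{prop:embed}, it suffices to show that a packing obeying them exists if and only if \eqref{eq:sum} holds.

\emph{From a packing to \eqref{eq:sum}.} Fix $j$, and call an unmarked knapsack \emph{active} if it has $u_j=0$. By \eqref{eq:unmarked}, every other unmarked knapsack has $(w_j,y_j,u_j)=(0,0,1)$. Let $\kappa$ be the number of active knapsacks, and let the following sums range over them. The demands show that $\sum w_j=W$. They also show that the knapsack marked $m_j$ holds $\kappa$ items of type $u_j$ and $W-\sum y_j$ items of type $y_j$.

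In an active knapsack, \eqref{eq:unmarked} gives $w_j+1>\sqrt\Delta\,y_j$. By integrality, $\Delta y_j^2\le w_j(w_j+2)$. Combining this with \eqref{eq:master} and the Cauchy--Schwarz inequality,
\[
\sqrt{W(W+2\kappa)}\le\sum\sqrt\Delta\,y_j\le\sum\sqrt{w_j(w_j+2)}\le\sqrt{W(W+2\kappa)} .
\]
So equality holds throughout. Equality in the last step means that $w_j/(w_j+2)$ is the same in all active knapsacks, so each has $w_j=W/\kappa>0$. Equality in the middle step gives $(w_j+1,y_j)=(\xi_i,\zeta_i)$ for some $i\ge1$, and $i\le n$ by \eqref{eq:unmarked}. Thus $\kappa=k_i$. By \eqref{eq:theta} and \eqref{eq:marked}, the knapsack marked $m_j$ holds exactly $s_i$ items of type $o$. All $\tau$ items of this type lie in the marked knapsacks, so \eqref{eq:sum} follows.

\emph{From \eqref{eq:sum} to a packing.} For each $j$, let $i=i_j$. Give $(w_j,y_j,u_j)=(\xi_i-1,\zeta_i,0)$ to $k_i$ unmarked knapsacks, and $(0,0,1)$ to the other unmarked ones. Give the knapsack marked $m_j$ the quantities
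\[
y_j=W-k_i\zeta_i,\qquad u_j=k_i,\qquad o=s_i,\qquad z=\lfloor\theta k_i\rfloor\le W .
\]
Put the remaining items of type $z$ into any unmarked knapsack. Since $\zeta_i\le\xi_i-1\le W$, all quantities are nonnegative and \eqref{eq:unmarked} holds. Condition \eqref{eq:marked} follows from \eqref{eq:theta}. Constraint \eqref{eq:master} holds because $W(W+2k_i)=k_i^2(\xi_i^2-1)=\Delta k_i^2\zeta_i^2$. Finally, an unmarked knapsack has $a\cdot x\le pW$ and $v\cdot x\le pW$, so it satisfies \eqref{eq:cc}.
\end{proof}

\subsection{Correlated weights}

Given integers $0\le A<B$ and $b\ge1$, it is NP-complete to decide whether some integer $s$ with $0\le s\le b$ satisfies $s^2\equiv A\pmod B$ \citep{ma}. This problem is known to be expressible by one convex and one reverse convex constraint \citep[see][]{hg}. A common factor lets identical knapsacks supply both.

\begin{thm}\label{thm:np}
There is a constant $d_0$ such that, in the one-factor model with at most $d_0$ item types and binary encoding, deciding whether the demand fits into three identical knapsacks with one resource is NP-complete.
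\end{thm}
\begin{proof}
The three patterns form a certificate. For hardness, take capacity $b$ and six item types with $D=(b,b,b^2,b^2,1,1)$. Let $a_1=f_2=v_3=1$, and let all other entries of $a$, $f$ and $v$ be zero. Then \eqref{eq:factor} reads
\[
x_1+\sqrt{x_3+x_2^2}\le b .
\]
Types 5 and 6 are markers. Using Proposition~\ref{prop:embed}, impose the following conditions.
\begin{itemize}
\item The knapsack with marker 5 has $x_2=0$ and $x_3=A+Bx_4$.
\item The knapsack with marker 6 has $x_1=0$.
\item The unmarked knapsack has $x_3=0$ and $x_1+x_2=b$.
\end{itemize}
The unmarked knapsack then satisfies its chance constraint automatically. Let $s$ be its value of $x_1$, and let $t$ be the value of $x_3$ in the knapsack with marker 5. By the demands, the chance constraints of the two marked knapsacks are
\[
b-s+\sqrt t\le b,\qquad\sqrt{b^2-t+s^2}\le b .
\]
Together they say that $t=s^2$. Hence a packing gives $s^2\equiv A\pmod B$ with $0\le s\le b$.

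Conversely, given such an $s$, distribute types 1, 2 and 3 as above with $t=s^2$. Put $(s^2-A)/B\in[0,b^2]$ items of type 4 with marker 5, and the rest with marker 6. This is a packing.
\end{proof}

\section{Conclusion}\label{sec:con}

For independent normal weights and confidence levels of at least $1/2$, cutting stock remains solvable in polynomial time when the numbers of item types, knapsack types and resources are fixed. The non-convex constraint that \cite{kl} found tractable for one fractional knapsack is thus also tractable for exponentially many integral knapsacks of few types. Under standard complexity assumptions, the exponent must depend on the number of item types, and independence cannot be weakened to a one-factor model.

Our algorithm is a complexity result and has not been tested computationally. Two questions remain open. The first is whether the bound of $2^{O(d\log d)}$ patterns for one resource can be lowered to the $2^{O(d)}$ known for deterministic weights. The second is which other families of distributions admit such a bound, since the merging identity \eqref{eq:merge} relies on the constraints being quadratic.

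\end{document}
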